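# Exact design-based rates for least squares and penalized model-assisted estimators in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Dagdoug, Goga and Haziza showed that the GREG, ridge, lasso and elastic net estimators of a population mean have design error $\mathcal O_{\rm p}(\sqrt{p^3/n})$, where $p$ is the number of auxiliary variables and $n$ is the sample size. We determine the exact worst-case rate under their assumptions. It is $n^{-1/2}+p^{3/2}\min(p,\sqrt n)/n$, so that consistency extends from $p=o(n^{1/3})$ to $p=o(n^{2/5})$, and no further. We then consider sub-Gaussian designs, which include simple random, stratified, Poisson, rejective and Sampford sampling. For these designs, the exact worst-case rate of the GREG and lasso estimators is $n^{-1/2}+p\,n^{-3/4}+p^{3/2}\log(2p)/n$. These results require no sparsity, orthogonality, eigenvalue or leverage condition, and the consistency statements cover tuning by cross-validation.

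*Key words: Design consistency; Elastic net; GREG estimator; Lasso; Lower bounds; Ridge regression.*

## 1 Introduction

A model-assisted estimator adds up predicted values over a finite population and corrects this total with weighted sample residuals. When the predictions come from a linear model with a fixed number of predictors, the estimator is $\sqrt n$-consistent with respect to the sampling design, whether or not the model is correct (Robinson and Särndal, 1983). Registers and meters now supply hundreds of predictors, often nearly collinear. It is therefore useful to know how many can be included before this guarantee is lost.

Dagdoug, Goga and Haziza (2020), hereafter DGH, gave an answer that imposes nothing on the conditioning of the predictors. They assumed standard conditions on the inclusion probabilities, a bound on the length of the $\mathbf x$-vectors and a bound on the $L^1$ norm of the least squares coefficient. Their Results 3.1 and 3.2 give the rate $\sqrt{p^3/n}$ for the generalized regression (GREG), ridge, lasso and elastic net estimators. They obtained faster rates for a strongly penalized ridge estimator under an eigenvalue bound, and for orthogonal predictors. They left open the improvement of the GREG rate in general, and of the lasso and elastic net rates for non-orthogonal predictors.

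Other work has taken different routes. Cardot et al. (2017) and Chauvet and Goga (2022) studied calibration on a growing number of variables. Ta et al. (2020) and Bouhadra and Dagdoug (2026) worked under a regression model. Sinai et al. (2026) treated strongly Rayleigh designs under complexity conditions on the working model.

The closest design-based rates come from completely randomized experiments. Lei and Ding (2021) obtained $n^{-1/2}+\sqrt{hp/n}$ for least squares, provided that the largest leverage $h$ satisfies $h\log p\to0$. Bloniarz et al. (2016) analysed the lasso under sparsity and a restricted eigenvalue type condition. Bias corrections (Lu et al., 2023; Song, 2025) and cross-fitting (An et al., 2026) change the estimator. To our knowledge, the rate of DGH has not been improved under their own assumptions, and no matching lower bound is available.

This article settles the question. Table 1 summarizes the findings. Every entry in its last two rows is best possible.

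| Setting | Rate for the mean | Consistent if | $\sqrt n$-consistent if |
|---|---|---|---|
| DGH, all four estimators | $p^{3/2}n^{-1/2}$ | $p=o(n^{1/3})$ | $p=\mathcal O(1)$ |
| Same assumptions, all four estimators | $n^{-1/2}+p^{3/2}\min(p,\sqrt n)/n$ | $p=o(n^{2/5})$ | $p=\mathcal O(n^{1/5})$ |
| Sub-Gaussian designs, GREG and lasso | $n^{-1/2}+pn^{-3/4}+p^{3/2}\log(2p)/n$ | $p=o\{(n/\log n)^{2/3}\}$ | $p=\mathcal O(n^{1/4})$ |

*Table 1: Rates with non-random tuning parameters.*

The upper bound in the second row has a short proof. The third row is harder. We observe the fitted coefficient through Gaussian noise and bound the error one noise level at a time. This uses the information bounds of Xu and Raginsky (2017) and their chained versions (Asadi et al., 2018; Zhou et al., 2022). It also uses the idea that noisy observations reduce conditional correlations (Eldan, 2020; El Alaoui and Montanari, 2022). Our additional step is to apply this last idea to the correlations between the coefficient and the sample indicators, and to combine it with the optimality condition of the fit.

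Section 2 fixes the notation and the assumptions. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 discusses what remains open. Proofs are given in the Appendix.

## 2 The setup

A sample $S$ of (expected) size $n$ is drawn from $U=\{1,\dots,N\}$, with membership indicators $I_i$ and inclusion probabilities $\pi_i$ and $\pi_{i\ell}$. The target is $t_y=\sum_{i\in U}y_i$. The vector $\mathbf y=(y_i)_{i\in U}$ and the $N\times p$ matrix $\mathbf X$ with rows $\mathbf x_i^\top$ are non-random. Put
$$
w_i=\frac{I_i}{\pi_i},\qquad \alpha_i=w_i-1,\qquad \langle \mathbf a,\mathbf b\rangle_S=\sum_{i\in U}w_ia_ib_i,\qquad \|\mathbf a\|_S^2=\langle\mathbf a,\mathbf a\rangle_S .
$$
For $\beta\in\mathbb R^p$, let
$$
\widehat t(\beta)=\sum_{i\in U}\mathbf x_i^\top\beta+\sum_{i\in S}\frac{y_i-\mathbf x_i^\top\beta}{\pi_i},
\qquad\text{so that}\qquad
\widehat t(\beta)-t_y=\alpha^\top(\mathbf y-\mathbf X\beta). \tag{1}
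$$
We study $\widehat t=\widehat t(\widehat\beta)$ for two classes of fitted coefficients.

**(F1)** The coefficient $\widehat\beta$ is any function of the sample such that $\|\mathbf y-\mathbf X\widehat\beta\|_S\le\|\mathbf y\|_S$.

**(F2)** The coefficient $\widehat\beta$ minimizes $\|\mathbf y-\mathbf X\beta\|_S^2+\Omega(\beta)$, where $\Omega:\mathbb R^p\to[0,\infty)$ is convex and non-random, with $\Omega(0)=0$.

Comparison with $\beta=0$ shows that (F2) implies (F1). The choice $\Omega=0$ gives the least squares coefficient $\widehat\beta_{\rm ls}$ and the GREG estimator. The choice $\Omega(\beta)=\lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2$ gives ridge, lasso and elastic net. If $\lambda_1$ and $\lambda_2$ are selected from the data, (F1) still holds.

As in Isaki and Fuller (1982), limits are taken along a sequence of populations of increasing size. The index $v$ of this sequence is suppressed. The dimension, the variables, the design and the penalty may all depend on it. The assumptions of DGH are as follows, with positive constants $C_1,C_2,c$.

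**(H1)** $\|\mathbf y\|_2^2\le C_1N$.

**(H2)** $n/N$ has a limit in $(0,1)$.

**(H3)** $\min_i\pi_i\ge c$ and $\max_{i\ne\ell}|\pi_{i\ell}-\pi_i\pi_\ell|=\mathcal O(1/n)$.

**(H4)** $\max_i\|\mathbf x_i\|_2^2\le C_2p$.

**(H5)** $\widehat\beta_{\rm ls}$ is unique with probability tending to one, and $\|\widehat\beta_{\rm ls}\|_1=\mathcal O_{\rm p}(p)$.

A penalized fit satisfies $\Omega(\widehat\beta)\le\Omega(\widehat\beta_{\rm ls})$. For the elastic net, this forces $\|\widehat\beta\|_1\le\|\widehat\beta_{\rm ls}\|_1$ or $\|\widehat\beta\|_2\le\|\widehat\beta_{\rm ls}\|_2$. Thus, as DGH observed, (H5) implies for any tuning that
$$
\|\widehat\beta\|_2=\mathcal O_{\rm p}(p)\ \text{ for all four estimators},\qquad
\|\widehat\beta\|_1=\mathcal O_{\rm p}(p)\ \text{ for GREG and lasso}. \tag{2}
$$

Our upper bounds are stated in terms of a positive number $L\ge\max_i\|\mathbf x_i\|_2$, a non-random order $R>0$ for the norm of $\widehat\beta$, and their product
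$$
B=LR .
$$
They do not require $p<n$. Assumptions (H4) and (H5) correspond to $B$ of order $p^{3/2}$.

## 3 Rates for the GREG and penalized estimators

### 3.1 General sampling designs

**Result 3.1.** *Assume (H1)–(H3) and $\|\widehat\beta\|_2=\mathcal O_{\rm p}(R)$.*

1. *Under (F1),*
$$\frac{\widehat t-t_y}{N}=\mathcal O_{\rm p}\Big(\sqrt{\frac pn}+\frac{Bp}{n}\Big).$$
2. *Under (F2),*
$$\frac{\widehat t-t_y}{N}=\mathcal O_{\rm p}\Big(\frac1{\sqrt n}+\frac{B\min(p,\sqrt n)}{n}\Big).$$

Together with (2), this improves Results 3.1 and 3.2 of DGH under their assumptions.

**Corollary 3.1.** *Assume (H1)–(H5). With non-random tuning parameters, the GREG, ridge, lasso and elastic net estimators satisfy*
$$
\frac{\widehat t-t_y}{N}=\mathcal O_{\rm p}(\rho_1),\qquad \rho_1=\frac1{\sqrt n}+\frac{p^{3/2}\min(p,\sqrt n)}{n}.
$$
*With arbitrary data-driven tuning, they are design-consistent whenever $p^{5/2}/n\to0$.*

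### 3.2 Sub-Gaussian sampling designs

Assumption (H3) constrains only pairs of units. It allows a design to omit a large group of units with a probability that is only polynomially small. Most designs in common use satisfy a stronger condition.

**(H6)** There is a constant $K$ such that $\mathbb E\exp(\mathbf a^\top\alpha)\le\exp(K\|\mathbf a\|_2^2/2)$ for all $\mathbf a\in\mathbb R^N$.

If the indicators are negatively associated and $\min_i\pi_i\ge c$, then (H6) holds with $K=1/(2c^2)$. To see this, separate the positive and negative coordinates of $\mathbf a$ by the Cauchy–Schwarz inequality. Each of the two expectations is at most the corresponding product of univariate expectations, to which Hoeffding's lemma applies.

Negative association holds for Poisson sampling, simple random sampling without replacement (SRSWOR), rejective sampling and Sampford sampling, and for their stratified versions (Joag-Dev and Proschan, 1983; Brändén and Jonasson, 2012).

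**Result 3.2.** *Assume (H1)–(H3) and (H6).*

1. *Under (F1), if $\|\widehat\beta\|_1=\mathcal O_{\rm p}(R)$, then*
$$\frac{\widehat t-t_y}{N}=\mathcal O_{\rm p}\Big(\sqrt{\frac pn}+\frac{B\log(2p)}{n}\Big).$$
2. *Under (F2), if $\|\widehat\beta\|_1=\mathcal O_{\rm p}(R)$, then*
$$\frac{\widehat t-t_y}{N}=\mathcal O_{\rm p}\Big(\frac1{\sqrt n}+\frac{B^{1/2}p^{1/4}}{n^{3/4}}+\frac{B\log(2p)}{n}\Big).$$
3. *Under (F1), if $\|\widehat\beta\|_2=\mathcal O_{\rm p}(R)$, then*
$$\frac{\widehat t-t_y}{N}=\mathcal O_{\rm p}\Big(\sqrt{\frac pn}+\frac{B\sqrt{p\log(2p)}}{n}\Big).$$

Using (2) again, we obtain the following.

**Corollary 3.2.** *Assume (H1)–(H6). The GREG estimator, and the lasso estimator with non-random tuning, satisfy*
$$
\frac{\widehat t-t_y}{N}=\mathcal O_{\rm p}(\rho_2),\qquad \rho_2=\frac1{\sqrt n}+\frac{p}{n^{3/4}}+\frac{p^{3/2}\log(2p)}{n}.
$$
*With arbitrary data-driven tuning, the lasso estimator is design-consistent if $p^{3/2}\log(2p)/n\to0$. The ridge and elastic net estimators are design-consistent if $p^2\sqrt{\log(2p)}/n\to0$.*

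**Remark 3.1.** The proofs also give asymptotic equivalence with a difference estimator. Suppose that $p^5/n\to0$ in the first statement of Corollary 3.1, or that $p^4/n\to0$ in the first statement of Corollary 3.2. Then there are non-random vectors $\beta^*$ such that $N^{-1}\{\widehat t-\widehat t(\beta^*)\}=o_{\rm p}(n^{-1/2})$. It suffices to apply (A.7) and (A.8) below with $R=\omega p$, where $\omega\to\infty$ slowly enough.

### 3.3 Predictors with small leverage

Assumptions (H4) and (H5) can be dropped when no unit is influential. The next proposition extends the rate of Lei and Ding (2021) to unequal probability designs and to every convex penalty.

**Proposition 3.1.** *Assume (H1)–(H3). Let $\mathbf X$ have full column rank, and put $h=\max_i\mathbf x_i^\top(\mathbf X^\top\mathbf X)^{-1}\mathbf x_i$. Suppose that $hp\to0$, or that (H6) holds and $h\log(2p)\to0$. Then $N^{-1}(\widehat t-t_y)$ is $\mathcal O_{\rm p}(\sqrt{p/n})$ under (F1), and $\mathcal O_{\rm p}(n^{-1/2}+\sqrt{hp/n})$ under (F2).*

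If also $h=\mathcal O(p/n)$, the lasso and the elastic net attain the rate $n^{-1/2}+p/n$ without orthogonality. Proposition 3.1 of DGH gives $\sqrt{p/n}$ for orthogonal predictors.

## 4 Optimality of the rates

**Result 4.1.** *Let $N=2n$ and let $1\le p\le n/8$ be any sequence of dimensions. There is a constant $c_0>0$ such that, in each of the following cases, some sequence of populations satisfies (H1)–(H5) and*
$$
\liminf\ \mathbb P\big(N^{-1}|\widehat t-t_y|\ge c_0\rho\big)\ge c_0 .
$$

1. *The estimator is the GREG, the design is a suitable fixed-size design with $\pi_i=1/2$, and $\rho=\rho_1$.*
2. *The estimator is the GREG, the design is SRSWOR, and $\rho=\rho_2$.*
3. *The estimator is the ridge estimator with a suitable non-random tuning parameter, the design is SRSWOR, $p\ge2$, and $\rho=p^2/n$.*

*Parts 1 and 2 also hold for ridge, lasso and elastic net with sufficiently small positive non-random tuning parameters.*

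Hence neither $\rho_1$ nor $\rho_2$ can be improved, even by a logarithmic factor. The thresholds in the last two rows of Table 1 are necessary for a guarantee over the whole class of populations and designs.

Part 3 shows that ridge regression must be treated separately in Corollary 3.2. Under (H1)–(H5) and SRSWOR, it can be inconsistent when $p$ is of order $\sqrt n$, whereas the lasso is then consistent for every tuning.

## 5 Final remarks

Under the assumptions of DGH, the dimension that a linear model-assisted estimator is guaranteed to tolerate depends on the design beyond its second-order inclusion probabilities. The exact exponent is $2/5$ for general designs. For the GREG and lasso estimators under sub-Gaussian designs, it is $2/3$. These are worst-case statements, and Proposition 3.1 shows that regular populations can allow more.

Three questions are not resolved here. With data-driven tuning, we identify the consistency thresholds but not the exact rates. For ridge regression under (H6), a factor $\sqrt{\log(2p)}$ separates our sufficient and necessary conditions for consistency. Finally, as in DGH, the sampling fraction does not vanish.

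## Appendix

### Preliminary lemmas

By (H2) and (H3), the covariance matrix of $\alpha$ has bounded absolute row sums. There is therefore a constant $K$ such that
$$
\mathbb E\Big\|\sum_{i\in U}\alpha_i\mathbf a_i\Big\|_2^2\le K\sum_{i\in U}\|\mathbf a_i\|_2^2 \tag{A.1}
$$
for all non-random elements $\mathbf a_i$ of a Euclidean space. When (H6) is assumed, we take $K$ large enough for both purposes.

Fix $\varepsilon\in(0,1)$. The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on $c,C_1,K$ and $\varepsilon$. Let $\mathbf H$ be the orthogonal projection on the column space of $\mathbf X$. Put $d=\log(2p)$ when (H6) is assumed, and $d=p$ otherwise.

The first lemma is a version of an inequality of Rudelson (1999).

**Lemma A.1.** *If $\sum_i\mathbf z_i\mathbf z_i^\top\preceq\mathbf I_p$ and $\max_i\|\mathbf z_i\|_2^2\le\eta$, then $\mathbb E\|\sum_i\alpha_i\mathbf z_i\mathbf z_i^\top\|_{\rm op}\lesssim\sqrt{\eta d}$.*

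*Proof.* By (A.1), the expected squared Frobenius norm is at most $K\sum_i\|\mathbf z_i\|_2^4\le K\eta p$. This covers $d=p$.

Under (H6), we use two published inequalities, in which $\mathbf g$ is standard normal in $\mathbb R^N$. Talagrand's comparison theorem (Vershynin, 2018, Corollary 8.6.3) states that, for every bounded $T\subset\mathbb R^N$ and an absolute constant $C$,
$$
\mathbb E\sup_{\mathbf a\in T}\mathbf a^\top\alpha\le C\sqrt K\ \mathbb E\sup_{\mathbf a\in T}\mathbf a^\top\mathbf g .
$$
For symmetric $p\times p$ matrices $\mathbf A_i$, Theorem 4.1.1 of Tropp (2015) states that
$$
\mathbb E\Big\|\sum_ig_i\mathbf A_i\Big\|_{\rm op}\le\Big\{2\log(2p)\Big\|\sum_i\mathbf A_i^2\Big\|_{\rm op}\Big\}^{1/2}.
$$
Take $T=\{\pm((\mathbf u^\top\mathbf z_i)^2)_{i\in U}:\|\mathbf u\|_2=1\}$ and $\mathbf A_i=\mathbf z_i\mathbf z_i^\top$, and note that $\sum_i\mathbf A_i^2\preceq\eta\mathbf I_p$. $\square$

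Let $\mathcal B$ be the ball of radius $R$ centred at the origin, for the $L^1$ or the Euclidean norm according to the statement being proved. We define a non-random vector $\beta^*$ and a function $\phi$ as follows.

- Under (F1), set $\beta^*=0$ and $\phi(u)=\sqrt N$.
- Under (F2), let $\beta^*$ minimize $\|\mathbf y-\mathbf X\beta\|_2^2+\Omega(\beta)$ over $\mathcal B$, and set $\phi(u)=(u\sqrt N)^{1/2}$.

In both cases, $\mathbf e=\mathbf y-\mathbf X\beta^*$ satisfies $\|\mathbf e\|_2^2\le C_1N$. By (1),
$$
\widehat t-t_y=\alpha^\top\mathbf e-\Gamma,\qquad \Gamma=\alpha^\top\mathbf X(\widehat\beta-\beta^*),
$$
and $\mathbb E(\alpha^\top\mathbf e)^2\lesssim N$.

After multiplying $R$ by a constant, we may suppose that $\mathbb P(\widehat\beta\notin\mathcal B)\le\varepsilon$. It thus remains to bound $\Gamma$ on $\{\widehat\beta\in\mathcal B\}$. The bounds below are uniform over fitting rules, so additional independent randomness, such as random folds, is handled by conditioning.

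**Lemma A.2.** *There is an event $\mathcal E$ of probability at least $1-\varepsilon$ on which*
$$
\|\mathbf H\alpha\|_2\lesssim\sqrt p, \tag{A.2}
$$
$$
\|\mathbf X\mathbf b\|_2\lesssim\|\mathbf X\mathbf b\|_S+L\sqrt d\,\|\mathbf b\|_2\quad\text{for all }\mathbf b\in\mathbb R^p, \tag{A.3}
$$
*and, if also $\widehat\beta\in\mathcal B$,*
$$
\|\mathbf X(\widehat\beta-\beta^*)\|_2\lesssim\phi(B)+B\sqrt d. \tag{A.4}
$$

*Proof.* For $\mu>0$, put $\mathbf z_i=(\mathbf X^\top\mathbf X+\mu\mathbf I_p)^{-1/2}\mathbf x_i$. Lemma A.1 applies with $\eta=L^2/\mu$. Take $\mu=CL^2d$ with $C$ large. By Lemma A.1, (A.1) and Markov's inequality, with probability at least $1-\varepsilon$,
$$
\Big\|\sum_i\alpha_i\mathbf z_i\mathbf z_i^\top\Big\|_{\rm op}\le\frac12,\qquad
\|\mathbf H\alpha\|_2\lesssim\sqrt p,\qquad
\Big\|\sum_i\alpha_ie_i\mathbf x_i\Big\|_2\lesssim L\sqrt N .
$$
This is the event $\mathcal E$. The first bound gives
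$$
\|\mathbf X\mathbf b\|_2^2-\|\mathbf X\mathbf b\|_S^2\le\tfrac12\big(\|\mathbf X\mathbf b\|_2^2+\mu\|\mathbf b\|_2^2\big),
$$
which implies (A.3). Under (F1), we have $\|\mathbf X\widehat\beta\|_S\le2\|\mathbf y\|_S\lesssim\sqrt N$, and (A.4) follows.

Under (F2), compare $\widehat\beta$ with $\widehat\beta+\theta(\mathbf b-\widehat\beta)$, use the convexity of $\Omega$ and let $\theta\downarrow0$. This gives
$$
2\langle\mathbf y-\mathbf X\widehat\beta,\mathbf X(\mathbf b-\widehat\beta)\rangle_S\le\Omega(\mathbf b)-\Omega(\widehat\beta)\quad\text{for all }\mathbf b. \tag{A.5}
$$
Similarly, $2\mathbf e^\top\mathbf X(\mathbf b-\beta^*)\le\Omega(\mathbf b)-\Omega(\beta^*)$ for $\mathbf b\in\mathcal B$. Add these two inequalities at $\mathbf b=\beta^*$ and $\mathbf b=\widehat\beta$, respectively, to obtain
$$
\|\mathbf X(\widehat\beta-\beta^*)\|_S^2\le\sum_i\alpha_ie_i\mathbf x_i^\top(\widehat\beta-\beta^*). \tag{A.6}
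$$
Since $\|\widehat\beta-\beta^*\|_2\le2R$, the right side is $\lesssim B\sqrt N$. Now (A.3) yields (A.4). $\square$

### Proof of Result 3.1

On $\mathcal E\cap\{\widehat\beta\in\mathcal B\}$, we have
$$
|\Gamma|\le\|\mathbf H\alpha\|_2\,\|\mathbf X(\widehat\beta-\beta^*)\|_2\lesssim\sqrt p\,\phi(B)+B\sqrt{pd}. \tag{A.7}
$$
With $d=p$, this proves part 1.

Under (F2), $\sqrt p\,\phi(B)=(Bp\sqrt N)^{1/2}\le\sqrt N+Bp$. We also have $|\Gamma|\le2R\|\mathbf X^\top\alpha\|_2$, which is $\mathcal O_{\rm p}(B\sqrt N)$ by (A.1). Taking the smaller bound proves part 2. $\square$

### Proof of Result 3.2

Part 3 is (A.7) with $d=\log(2p)$. For parts 1 and 2, put
$$
\Lambda=\sqrt{Np}+Bd\ \text{ under (F1)},\qquad \Lambda=B^{1/2}(Np)^{1/4}+Bd\ \text{ under (F2)}.
$$
We shall show that, for every set of samples $G\subset\mathcal E\cap\{\widehat\beta\in\mathcal B\}$ with $\mathbb P(G)\ge\varepsilon$,
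$$
|\mathbb E(\Gamma\mid G)|\le C\Lambda,
$$
where $C$ depends only on $c,C_1,K,\varepsilon$. Each of the two sets $\mathcal E\cap\{\widehat\beta\in\mathcal B,\ \pm\Gamma>C\Lambda\}$ must then have probability less than $\varepsilon$. Hence
$$
\mathbb P(\widehat\beta\in\mathcal B,\ |\Gamma|>C\Lambda)\le3\varepsilon, \tag{A.8}
$$
which proves parts 1 and 2.

Rescale the predictors so that $R=1$ and $L=B$. For the rest of this proof, $S$ has the law $\mathbb Q=\mathbb P(\cdot\mid G)$, and all expectations refer to this law. Let $W$ be a standard Brownian motion in $\mathbb R^p$, independent of $S$, and define
$$
Z_t=t\widehat\beta+W_t,\qquad \mathcal F_t=\sigma(Z_s:s\le t),
$$
$$
\mathbf b_t=\mathbb E(\widehat\beta\mid\mathcal F_t),\qquad \mathbf m_t=\mathbb E(\alpha\mid\mathcal F_t),\qquad \Delta_t=\mathbf X(\widehat\beta-\mathbf b_t).
$$
The bridge $(Z_s-sZ_t/t)_{s\le t}$ is independent of $(S,Z_t)$. Therefore the conditional law of $S$ given $\mathcal F_t$ depends only on $Z_t$. Let $\mathcal I(t)$ be the mutual information between $S$ and $Z_t$, and write KL for relative entropy.

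We use the identity of Verdú (2010) in the following form. Let $\nu'\ll\nu$ be finitely supported laws on $\mathbb R^p$. Let $\nu_t$ be the law of $t\beta+W_t$ when $\beta\sim\nu$, and let $\mathbf b^\nu_t(z)$ be the conditional mean of $\beta$ given $t\beta+W_t=z$. Then
$$
{\rm KL}(\nu'_t\,\|\,\nu_t)=\frac12\int_0^t\!\int\|\mathbf b_s^{\nu'}-\mathbf b_s^{\nu}\|_2^2\,{\rm d}\nu'_s\,{\rm d}s. \tag{A.9}
$$
To verify it, note that the density $f$ of $\nu_t$ satisfies
$$
\nabla\log f=\mathbf b_t^\nu-z/t,\qquad \partial_tf=-\tfrac12{\rm div}\{f\,(\mathbf b_t^\nu+z/t)\}.
$$
The same holds for $\nu'_t$. Integration by parts shows that the two sides of (A.9) have the same derivative, and both tend to zero as $t\downarrow0$.

Taking point masses for $\nu'$ and averaging gives the formula of Guo et al. (2005),
$$
\mathcal I(t)=\frac12\int_0^t\mathbb E\|\widehat\beta-\mathbf b_s\|_2^2\,{\rm d}s. \tag{A.10}
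$$
In particular, $\mathcal I$ is nondecreasing and $\mathcal I(t)\le t/2$.

**Step 1: the conditional mean of the weights.** For any law $\nu$ on the samples, the Donsker–Varadhan inequality and (H6) give
$$
\mathbf a^\top\mathbb E_\nu\alpha\le{\rm KL}(\nu\|\mathbb P)+K\|\mathbf a\|_2^2/2 .
$$
Optimizing in $\mathbf a$ yields $\|\mathbb E_\nu\alpha\|_2^2\le2K\,{\rm KL}(\nu\|\mathbb P)$.

Take for $\nu$ the conditional law of $S$ given $\mathcal F_t$. Then ${\rm KL}(\nu\|\mathbb P)\le{\rm KL}(\nu\|\mathbb Q)+\log(1/\varepsilon)$, and ${\rm KL}(\nu\|\mathbb Q)$ has expectation $\mathcal I(t)$. Hence
$$
\mathbb E\|\mathbf m_t\|_2^2\lesssim1+\mathcal I(t). \tag{A.11}
$$

**Step 2: the influence of a single indicator.** Let
$$
D_{i,t}=\frac{\mathbb E(I_i\widehat\beta\mid\mathcal F_t)}{\mathbb E(I_i\mid\mathcal F_t)}-\mathbf b_t,
$$
with $D_{i,t}=0$ if $\mathbb Q(I_i=1)=0$. Define
$$
V(t)=\mathbb E\|\widehat\beta-\mathbf b_t\|_2^2+\sum_{i\in U}\mathbb E\big(w_i\|D_{i,t}\|_2^2\big).
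$$
Fix $i$ with $\mathbb Q(I_i=1)>0$. Put $u=\mathbb E(w_i\mid\mathcal F_t)=1+m_{t,i}$ and $\bar u=\mathbb Eu$. The law of $Z_t$ given $I_i=1$ has density $u/\bar u$ with respect to the law of $Z_t$. Apply (A.9) with $\nu'$ equal to the law of $\widehat\beta$ given $I_i=1$, and multiply by $\bar u$:
$$
\frac12\int_0^t\mathbb E\big(w_i\|D_{i,s}\|_2^2\big)\,{\rm d}s
=\mathbb E(u\log u)-\bar u\log\bar u\le\mathbb E(u-1)^2=\mathbb E\,m_{t,i}^2 .
$$
The inequality uses $u\log u\le u(u-1)$ and $\bar u\log\bar u\ge\bar u-1$. Summing over $i$ and using (A.10) and (A.11), we obtain
$$
\int_0^tV(s)\,{\rm d}s\lesssim1+\mathcal I(t). \tag{A.12}
$$

**Step 3: the remaining variability of the predictions.** Let
$$
\mathbf r=\mathbf y-\mathbf X\widehat\beta,\qquad \mathbf e_t=\mathbf y-\mathbf X\mathbf b_t=\mathbf r+\Delta_t,\qquad \delta^2=\mathbb E\|\Delta_t\|_S^2 .
$$
Recall that $\|\mathbf r\|_S\lesssim\sqrt N$. By the definition of $D_{i,t}$,
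$$
\mathbb E\{w_i(\widehat\beta-\mathbf b_t)\mid\mathcal F_t\}=\mathbb E(w_iD_{i,t}\mid\mathcal F_t).
$$
As $\mathbf e_t$ is $\mathcal F_t$-measurable, the Cauchy–Schwarz inequality gives
$$
\mathbb E\langle\mathbf e_t,\Delta_t\rangle_S=\sum_i\mathbb E\big(w_ie_{t,i}\mathbf x_i^\top D_{i,t}\big)
\le B\big(\mathbb E\|\mathbf e_t\|_S^2\big)^{1/2}\sqrt{V(t)}\lesssim B(\sqrt N+\delta)\sqrt{V(t)}.
$$

Now $\delta^2=\mathbb E\langle\mathbf e_t,\Delta_t\rangle_S-\mathbb E\langle\mathbf r,\Delta_t\rangle_S$. Under (F1), the second term is $\lesssim\sqrt N\delta$ in absolute value. Under (F2), inequality (A.5) at $\mathbf b=\mathbf b_t$ and Jensen's inequality give
$$
-2\,\mathbb E\langle\mathbf r,\Delta_t\rangle_S\le\mathbb E\,\Omega(\mathbf b_t)-\mathbb E\,\Omega(\widehat\beta)\le0 .
$$
In both cases, solving the quadratic inequality yields $\delta\lesssim\phi(B\sqrt{V(t)})+B\sqrt{V(t)}$. Since $G\subset\mathcal E$, we may apply (A.3) to $\widehat\beta-\mathbf b_t$. Thus
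$$
\big(\mathbb E\|\Delta_t\|_2^2\big)^{1/2}\lesssim\phi\big(B\sqrt{V(t)}\big)+B\sqrt{d\,V(t)}. \tag{A.13}
$$

**Step 4: the information carried by the coefficient.** Put $k=\lfloor\log_2p\rfloor$ and $J_j=1+\mathcal I(4^{j+2})$. We claim that
$$
J_j\lesssim2^j\sqrt{\log(ep/2^j)}\quad(0\le j\le k),\qquad \sum_{j\ge0}2^{-j}J_j\lesssim\sqrt d. \tag{A.14}
$$

Fix $s>0$ and $\tau\ge1$. Obtain $\xi\in\mathbb Z^p$ by rounding each coordinate of $s\widehat\beta/\tau$ toward zero. Given $S$, the vector $Z_{s^2}/s$ has law $\mathcal N(s\widehat\beta,\mathbf I_p)$. Apply the chain rule for mutual information, and compare this law with $\mathcal N(\tau\xi,\mathbf I_p)$ given $\xi$. Writing Ent for Shannon entropy, we get
$$
\mathcal I(s^2)\le{\rm Ent}(\xi)+\tfrac12\mathbb E\|s\widehat\beta-\tau\xi\|_2^2 .
$$

The weights $\exp(-\tau^2\sqrt{|a|})$, $a\in\mathbb Z$, have a sum at most $1+Ce^{-\tau^2}$. Bounding the entropy by the cross-entropy with the associated product law gives
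$$
{\rm Ent}(\xi)\le\tau^2\sum_{\ell=1}^p\mathbb E\sqrt{|\xi_\ell|}+Cpe^{-\tau^2}.
$$
Let $\psi(x)=\min(x^2,\sqrt x)$. Both $\sqrt{|\xi_\ell|}$ and $(s\widehat\beta_\ell/\tau-\xi_\ell)^2$ are at most $\psi(s|\widehat\beta_\ell|/\tau)$. Consequently,
$$
\mathcal I(s^2)\lesssim\tau^2\sum_{\ell=1}^p\mathbb E\,\psi(s|\widehat\beta_\ell|/\tau)+pe^{-\tau^2}.
$$

For the first claim in (A.14), use $\psi(x)\le x$ and $\|\widehat\beta\|_1\le1$, with $s=2^{j+2}$ and $\tau^2=\log(ep/2^j)$. For the second, take $\tau^2=\log(ep)$ for every $j$. Summing two geometric series gives $\sum_j2^{-j}\psi(2^jx)\lesssim x$, so that $\sum_j2^{-j}J_j\lesssim1+\tau\lesssim\sqrt d$.

**Step 5: summation over noise levels.** By (A.12), for $0\le j\le k$ there is a non-random $t_j\in[4^j,4^{j+1}]$ such that $V(t_j)\lesssim4^{-j}J_j$. Write
$$
\widehat\beta-\beta^*=(\mathbf b_{t_0}-\beta^*)+\sum_{j=0}^{k-1}(\mathbf b_{t_{j+1}}-\mathbf b_{t_j})+(\widehat\beta-\mathbf b_{t_k}).
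$$
The tower property gives
$$
\mathbb E\Gamma=\mathbb E\{\mathbf m_{t_0}^\top\mathbf X(\widehat\beta-\beta^*)\}
+\sum_{j=0}^{k-1}\mathbb E(\mathbf m_{t_{j+1}}^\top\Delta_{t_j})+\mathbb E(\alpha^\top\Delta_{t_k}).
$$

Since $\mathcal I(t_0)\le2$, inequalities (A.11) and (A.4) bound the absolute value of the first term by a constant times $\phi(B)+B\sqrt d\lesssim\Lambda$.

By (A.14), $V(t_k)\lesssim1/p$. Therefore (A.2) and (A.13) bound the absolute value of the last term by a constant times $\sqrt p\,\phi(B/\sqrt p)+B\sqrt d\lesssim\Lambda$.

By (A.11) and (A.13), the middle sum is, in absolute value, at most a constant times
$$
\sum_{j<k}\sqrt{J_j}\ \phi\big(B2^{-j}\sqrt{J_j}\big)+B\sqrt d\sum_{j<k}2^{-j}J_j .
$$
The second part is $\lesssim Bd$ by (A.14). Under (F1), the first part is
$$
\lesssim\sqrt N\sum_{j<k}2^{j/2}\log^{1/4}(ep/2^j)\lesssim\sqrt{Np}.
$$
Under (F2), it equals
$$
B^{1/2}N^{1/4}\sum_{j<k}2^{-j/2}J_j^{3/4}\lesssim B^{1/2}N^{1/4}\sum_{j<k}2^{j/4}\log^{3/8}(ep/2^j)\lesssim B^{1/2}(Np)^{1/4}.
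$$
Hence $|\mathbb E\Gamma|\lesssim\Lambda$, as required. $\square$

### Proof of Proposition 3.1

Apply Lemma A.1 with $\mathbf z_i=(\mathbf X^\top\mathbf X)^{-1/2}\mathbf x_i$ and $\eta=h$. With probability tending to one, $\|\mathbf X\mathbf b\|_2^2\le2\|\mathbf X\mathbf b\|_S^2$ for all $\mathbf b$. Under (F1), this gives $\|\mathbf X\widehat\beta\|_2=\mathcal O_{\rm p}(\sqrt N)$.

Under (F2), define $\beta^*$ with $\mathcal B=\mathbb R^p$. It exists because $\mathbf X$ has full column rank. With probability tending to one, (A.6) gives
$$
\|\mathbf X(\widehat\beta-\beta^*)\|_2\le2\,\|\mathbf H(\alpha_ie_i)_{i\in U}\|_2 .
$$
By (A.1), the last norm has second moment at most $K\sum_iH_{ii}e_i^2\lesssim hN$.

In both cases, we conclude with $|\Gamma|\le\|\mathbf H\alpha\|_2\|\mathbf X(\widehat\beta-\beta^*)\|_2$ and $\|\mathbf H\alpha\|_2=\mathcal O_{\rm p}(\sqrt p)$. $\square$

### Proof of Result 4.1

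Throughout, $N$ is large and $\pi_i=1/2$, so that $\alpha_i=\pm1$. Values of $x_{ij}$ and $y_i$ that are not specified are zero. Reserve disjoint sets $U_0$ and $U_1$ of $\lfloor N/4\rfloor$ units each. The groups $A_j$ below are disjoint and lie outside $U_0\cup U_1$.

If an example uses only $g<p$ columns, fill the other $p-g$ columns on $U_0$ with a Vandermonde matrix having distinct nodes in $(0,1]$. By (A.1) and Chebyshev's inequality, $|S\cap U_0|\ge p$ with probability tending to one. These columns then have full rank in the sample and zero least squares coefficients, so they can be ignored. Assumptions (H1) and (H4) are immediate in each example.

**Example 0: an error of order $\sqrt N$.** Use SRSWOR, with $g=0$ and $y_i=1$ on $U_1$. The error is $\sum_{i\in U_1}\alpha_i$. By the hypergeometric central limit theorem, it is asymptotically normal with a variance of order $N$.

**A construction used in Examples 1 and 2.** Take $g\le\min(p,\sqrt N)$ groups $A_j$ of $m$ units each, with $gm\le N/4$. Divide $U_1$ into $g$ nearly equal groups $A'_j$. With $\delta=N^{-2}$, set
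$$
x_{ij}=\sqrt p\ \text{ on }A_j,\qquad x_{ij}=\delta\ \text{ and }\ y_i=\delta p\ \text{ on }A'_j .
$$
In both designs below, $A'_j$ is missed with probability at most $(2/3)^{|A'_j|}$. Hence all the $A'_j$ meet $S$ with probability tending to one. On that event, writing $s_j=|S\cap A_j|$ and $s'_j=|S\cap A'_j|$,
$$
\widehat\beta_{{\rm ls},j}=\frac{p\,\delta^2s'_j}{\delta^2s'_j+ps_j}.
$$
This coefficient equals $p$ if $s_j=0$, and lies in $[0,N\delta^2]$ otherwise.

Let $M$ be the number of groups $A_j$ missed by $S$. Each unit in such a group contributes $p^{3/2}$ to (1). All other units together contribute at most $N^2\delta^2\sqrt p+N\delta p\le1$ in absolute value. Therefore
$$
\|\widehat\beta_{\rm ls}\|_1\le pM+1,\qquad \widehat t-t_y\ge Mm\,p^{3/2}-1. \tag{A.15}
$$

**Example 1: an error of order $p^{3/2}\min(p,\sqrt N)$.** For $p\ge2$, let $g=m$ be the largest even integer not exceeding $\min(p,\sqrt N/2)$. Choose one group $A_j$ and a sign $\zeta$, uniformly and independently. Include the whole chosen group if $\zeta=1$, and none of it if $\zeta=-1$.

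Given these choices, draw independent simple random samples of size $m/2$ in each of the other groups $A_j$. Independently, draw a simple random sample of size $(N'-\zeta m)/2$ from the remaining $N'=N-m^2$ units.

The sample size is $n$ and $\pi_i=1/2$. For $i\ne\ell$, the quantity $4(\pi_{i\ell}-\pi_i\pi_\ell)=\mathbb E(\alpha_i\alpha_\ell)$ takes the following values.

| Position of the two units | $\mathbb E(\alpha_i\alpha_\ell)$ |
|---|---|
| In the same group $A_j$ | $\frac1m-\left(1-\frac1m\right)\frac1{m-1}=0$ |
| In two different groups $A_j$ | $0$ |
| Exactly one outside the groups $A_j$ | $-1/N'$ |
| Both outside the groups $A_j$ | $(m^2-N')/\{N'(N'-1)\}$ |

Thus (H3) holds. Moreover, $M=1$ if $\zeta=-1$, and $M=0$ otherwise. By (A.15), (H5) holds, and the error is at least $mp^{3/2}-1$ with probability at least $1/2-o(1)$.

Using, for each population in the sequence, whichever of Examples 0 and 1 has the larger order proves part 1.

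For part 2, use SRSWOR, which satisfies (H3) and (H6). Let $C_*\ge1$ be a constant fixed below. If $p\le C_*N^{1/4}$, then $N\rho_2=\mathcal O(\sqrt N)$ and Example 0 suffices. Suppose now that $p>C_*N^{1/4}$. Use Example 2 if $p^{3/2}\log(2p)\ge pN^{1/4}$, and Example 3 otherwise.

**Example 2: an error of order $p^{3/2}\log(2p)$.** Take $m=\lfloor\frac12\log_2p\rfloor$ and $g=2^m$. A given group is missed with probability
$$
q=\prod_{a=0}^{m-1}\frac{n-a}{N-a}=2^{-m}\{1+o(1)\},
$$
and two given groups are both missed with probability at most $q^2$. Hence $\mathbb EM=1+o(1)$ and $\mathbb EM^2\le2+o(1)$. It follows that $M=\mathcal O_{\rm p}(1)$ and $\mathbb P(M\ge1)\ge1/2-o(1)$. Now (A.15) gives both (H5) and the required error.

**Example 3: an error of order $pN^{1/4}$.** In this case, $\sqrt N/p\ge\log^2(2p)\ge(\log N)^2/16$. Take $p$ groups $A_j$ of size $m=2\lceil\sqrt N/p\rceil$, so that $pm\le4\sqrt N$. Within each group, give the sign $\sigma_i=1$ to half of the units and $\sigma_i=-1$ to the others. Set
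$$
y_i=N^{1/4},\qquad x_{ij}=\sigma_i\sqrt p\qquad\text{for }i\in A_j .
$$
Then $\|\mathbf y\|_2^2\le4N$.

Put $s_j=|S\cap A_j|$ and $T_j=\sum_{i\in A_j}I_i\sigma_i=\frac12\sum_{i\in A_j}\alpha_i\sigma_i$. By (H6), all the $s_j$ are at least $m/4$, except with probability at most $p\exp\{-m/(8K)\}\to0$. On that event,
$$
\widehat\beta_{{\rm ls},j}=\frac{N^{1/4}T_j}{\sqrt p\,s_j},\qquad
\widehat t-t_y=\alpha^\top\mathbf y-2N^{1/4}\sum_{j=1}^p\frac{T_j^2}{s_j}.
$$
We have $\mathbb ET_j^2=mN/\{4(N-1)\}$. Therefore $\|\widehat\beta_{\rm ls}\|_1=\mathcal O_{\rm p}(N^{1/4}\sqrt{p/m})=\mathcal O_{\rm p}(p)$, which is (H5).

By (H6), $\mathbb ET_j^4\le Cm^2$, and so $\mathbb E(\sum_jT_j^2)^2\le Cp^2m^2$. The Paley–Zygmund inequality gives
$$
\mathbb P\Big(\sum_jT_j^2\ge pm/8\Big)\ge c_1
$$
for an absolute constant $c_1>0$. Since $s_j\le m$, the subtracted term in the error is then at least $pN^{1/4}/4$. Finally, (A.1) gives
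$$
\mathbb P\big(|\alpha^\top\mathbf y|\ge pN^{1/4}/8\big)\le256K/C_*^2 .
$$
Choose $C_*$ so that this bound is at most $c_1/2$. This proves part 2.

On each sample of full rank, the ridge, lasso and elastic net coefficients converge to $\widehat\beta_{\rm ls}$ as their tuning parameters decrease to zero. Each population has finitely many samples. Parts 1 and 2 therefore extend to sufficiently small positive tuning parameters.

**Example 4: an error of order $p^2$ for ridge regression.** Use SRSWOR. Let $g=p-1$ and let $\mathbf u_1,\dots,\mathbf u_p$ be the standard basis. Label $g$ units outside $U_0\cup U_1$ as $1,\dots,g$, and set
$$
\mathbf x_i=\sqrt p\,\mathbf u_i\ \ (i\le g),\qquad
\mathbf x_i=N^{-2}\Big(\mathbf u_p+g^{-1/2}\sum_{j\le g}\mathbf u_j\Big)\ \ (i\in U_1).
$$
On $U_0$, use a $p$-column Vandermonde matrix multiplied by $\eta\in[0,1]$. Set $y_i=px_{ip}$ for every unit. If $\eta>0$, then $\widehat\beta_{\rm ls}=p\mathbf u_p$ with probability tending to one, so (H5) holds.

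First take $\eta=0$, and consider a sample that meets $U_1$. Let $M$ be the number of unsampled units among $1,\dots,g$. As $\lambda_2\downarrow0$, the ridge coefficient converges to the solution of smallest Euclidean norm of
$$
\beta_j=0\ \ (j\le g,\ j\in S),\qquad \beta_p+g^{-1/2}\sum_{j\le g}\beta_j=p .
$$
For each unsampled $j\le g$, this solution has $\beta_j=pg^{-1/2}/(1+M/g)$. Only these units have nonzero residuals. The limiting error is therefore
$$
\frac{Mp^{3/2}g^{-1/2}}{1+M/g}\ge\frac{Mp}2 .
$$
By symmetry, $M\ge g/2$ with probability at least $1/2$. The limiting error is then at least $p^2/8$.

Fix $\lambda_2>0$ small enough, and then $\eta>0$ small enough. By continuity, the error is at least $p^2/16$ on each of these finitely many samples. Since $S$ meets $U_1$ with probability tending to one, part 3 follows. $\square$
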